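# Linear Regret of Gain-Based Period Selection in Periodic MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning in a periodic Markov decision process (MDP) whose period is known only to lie in a finite set. The algorithms U-PUCRL2 and U-PUCRLB of Aniket and Chattopadhyay fit one model per candidate period and follow the model with the highest estimated average reward, on the hypothesis that it is the true one. We show that the ordering goes the other way. On the data of any no-regret learner, every candidate is asymptotically valued at no less than the true optimum, and a candidate that cannot express the optimal policy is generically valued strictly higher. Consequently, on almost every periodic MDP whose optimal policy needs the full period, U-PUCRL2 has sublinear regret if and only if all candidates are multiples of that period. The failure includes the period-5 benchmark on which the algorithm was proposed, and persists when candidates are ranked optimistically. On a six-state example, optimistic ranking earns average reward 0 against an optimum of $1-\varepsilon$. With one state and candidates $\{1,N\}$, its worst-case average reward is exactly $\rho^*/(2-\rho^*)$ when it replans every period.

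## I. Introduction

Reinforcement learning (RL) often takes place in environments that repeat on a daily or weekly cycle. A periodic MDP (PMDP) models this through rewards and transition probabilities of period $N$. Aniket and Chattopadhyay [1] append the phase to the state and obtain $\tilde O(\sqrt T)$ regret over $T$ steps when $N$ is known. Their algorithms build on UCRL2 [2], and later minimax-optimal algorithms [3], [4] can be run on the same augmented model.

For an unknown period, [1] proposes U-PUCRL2 and U-PUCRLB. Every observation is added to the model of every candidate period, and the candidate with the largest accumulated estimate of the optimal average reward, or *gain*, is followed. No regret bound is given. On the basis of simulations, [1] concludes that these algorithms identify the period and lose nothing in the long run. This paper asks whether the $\tilde O(\sqrt T)$ guarantee can be extended to them, or to any rule that prefers a higher estimated gain.

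Choosing a period is a case of choosing a state representation. The algorithms of [5], [6], [7] attain $\tilde O(\sqrt T)$ regret for versions of that problem, and each of them tests its models against the rewards actually collected. For bandits, [8] estimates periods by Fourier analysis. U-PUCRL2 uses neither device. The closest precedents for our argument come from economics. Jehiel [9] derives overoptimism from selection bias, and Eliaz and Spiegler [10] show that false causal models can survive when models compete by the payoff they promise. Both study equilibria rather than regret. We know of no earlier analysis of the selection rule of [1].

Our contributions are as follows.

- In Section III we show that low regret forces the estimated gain of every candidate up to the true optimum, and generically forces that of an inadequate candidate above it (Theorem 1).
- We then characterize the candidate sets for which selection by gain has sublinear regret (Theorem 2). The result holds instance by instance, outside finitely many hyperplanes of rewards.
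- In Section IV we determine the worst-case loss. All reward can be lost in an MDP (Theorem 3). In a bandit with candidates $\{1,N\}$, optimistic selection keeps half of it, and this is sharp (Theorem 4).
- In Section V we verify that the period-5 benchmark of [1] is a failing instance.

## II. Problem Formulation

The PMDP has $S$ states, $A$ actions and period $N\ge2$. At time $t$, with $n=t\bmod N$, the learner plays $a_t$ in state $s_t$. It receives a reward $R_t\in[0,1]$ of mean $r_n(s_t,a_t)$ and moves according to $p_n(\cdot|s_t,a_t)$.

For a multiple $m$ of $N$, let $M_m$ be the augmented MDP with states $(s,t\bmod m)$. As in [1], $M_N$ has finite diameter $D_{aug}$ and optimal gain $\rho^*$. The regret is
$$\Delta(T)=\sum_{t=1}^T(\rho^*-R_t).$$

An *$m$-cell* is a triple $(s,j,a)$ with $j\in\mathbb Z_m$. An *occupancy measure* of a model $(r,p)$ on $m$-cells is a probability vector $\nu$ satisfying
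$$\sum_a\nu(s',j+1,a)=\sum_{s,a}\nu(s,j,a)\,p(s'|s,j,a).$$
Its gain is $\langle\nu,r\rangle$. In a communicating model the largest such gain is the optimal average reward. Each vertex of the occupancy polytope is the stationary law of a deterministic policy on one recurrent class [11, Chs. 8, 9].

**Folding.** Let $\lambda$ be an occupancy measure of $M_Q$, and let $m$ divide $Q$. Put
$$\bar\lambda(s,j,a)=\sum_{n\equiv j\ (\mathrm{mod}\ m)}\lambda(s,n,a).$$
The *folded model* $M^\lambda_m$ consists of the cells in the support of $\bar\lambda$. Its rewards $\bar r$ and transitions $\bar p$ are the $\lambda$-weighted averages of $r_n$ and $p_n$ over $n\equiv j$. Summing the flow equations shows that $\bar\lambda$ is an occupancy measure of $M^\lambda_m$ with the same gain as $\lambda$.

**Regular instances.** A PMDP *has self-loops* if $p_n(s|s,a)>0$ for all $n,s,a$. Then every $M_m$ is communicating, and every recurrent class has the form $\mathcal S'\times\mathbb Z_m$.

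Suppose also that $M_N$ has a unique optimal occupancy measure $\mu$. It comes from a deterministic policy $\pi^*$ on a class $\mathcal S_0\times\mathbb Z_N$. The *decision period* $N^*$ is the least period of $n\mapsto\pi^*(\cdot,n)$ on $\mathcal S_0$. We call such a PMDP *regular* if, for each divisor $d$ of $N$ with $N^*\nmid d$, the model $M^\mu_d$ has an occupancy measure of gain greater than $\rho^*$.

**Lemma 1.** *Fix transition probabilities with self-loops and $D_{aug}<\infty$. The mean rewards for which the PMDP is not regular lie in finitely many hyperplanes. In particular, Lebesgue-almost every PMDP is regular.*

*Proof.* A tie between two vertices confines $r$ to a hyperplane. Now fix a vertex $\mu$ and a divisor $d$ that is not a period of its policy. Some state of $M^\mu_d$ carries two actions, so a deterministic policy of $M_d^\mu$ has an occupancy measure $\nu\ne\bar\mu$. Neither measure depends on $r$.

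Since $\bar\mu$ has full support, both $\bar\mu\pm\xi(\nu-\bar\mu)$ are occupancy measures for small $\xi>0$. One of them has gain above $\langle\mu,r\rangle$ unless $\langle\nu-\bar\mu,\bar r\rangle=0$. This equation defines a hyperplane, because $r\mapsto\bar r$ is linear and onto. ∎

We mainly consider $N^*=N$, meaning that the whole period is needed to act optimally. For one state and independent uniform mean rewards, this has probability at least $1-2A^{-N/2}$.

## III. Selection by Estimated Gain

### A. U-PUCRL2 and its variants

The learner is given a finite set $\mathcal N$ containing $N$. We call a candidate *valid* if it is a multiple of $N$, and *wrong* otherwise.

For each $m\in\mathcal N$ and each $m$-cell $c$, let $n_t(c)$ and $n_t(c,s')$ count the plays and transitions over all steps before $t$. The empirical model uses the sample mean of the rewards (zero for an unplayed cell) and
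$$\hat p_t(s'|c)\ \propto\ n^+_t(c,s'):=\max\{1,n_t(c,s')\}.$$
These are the counts of [1, Algorithm 4], normalized to sum to one. Let $g_m(t)$ be the optimal gain of this model. We take it to be computed exactly; errors tending to zero change nothing below.

The confidence set is a product over cells, centered at the empirical model, with rewards restricted to $[0,1]$. With $n=\max\{1,n_t(c)\}$, its radii for transitions (in $\ell_1$) and rewards are
$$\sqrt{14Sm\log(2At/\delta)/n}\qquad\text{and}\qquad\sqrt{7\log(2SAt/\delta)/(2n)}.$$
Let $\tilde g_m(t)\ge g_m(t)$ be the largest gain of any model in this set.

Episode $k$ starts at time $t_k$. A candidate $m_k$ is selected, and extended value iteration with accuracy $t_k^{-1/2}$ returns a deterministic optimistic policy on $\mathcal S\times\mathbb Z_{m_k}$. The episode ends when the next $m_k$-cell $c$ has already been played $\max\{1,n_{t_k}(c)\}$ times within it. We say that the episode *doubles* $c$.

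We consider three kinds of selection rule.

- **U-PUCRL2** maximizes the score $\Sigma_{k,m}=\sum_{i\le k}g_m(t_i)$.
- A **memoryless** rule maximizes either $g_m(t_k)$ or the optimistic gain $\tilde g_m(t_k)$.
- A **gain-seeking** rule is any rule that selects $m$ only finitely often whenever $\liminf_k\,(g_{m'}(t_k)-g_m(t_k))>0$ for some $m'$. This includes U-PUCRL2 and its sliding-window and discounted versions.

Beyond the product form of the confidence sets, our proofs use two of their properties. Their widths are $O(\sqrt{\log t/n})$, and they eventually contain $M_m$ for each valid $m$. The almost-sure conclusions for U-PUCRL2 therefore hold for U-PUCRLB on the event that its confidence sets have the second property.

### B. Analysis

If every $N$-cell is played infinitely often, then $g_N(t)\to\rho^*$. The first theorem says that, on a good trajectory, no candidate is valued lower.

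**Theorem 1.** *Fix any learner and any $m\ge1$.*

*(i) Almost surely, $\liminf g_m(t)\ge\rho^*$ along every sequence of times on which $\Delta(t)=o(t)$.*

*(ii) If the PMDP is regular and $N^*\nmid m$, there are $\eta,\kappa>0$, independent of the learner, such that almost surely, for all large $t$,*
$$\Delta(t)\le\eta t\quad\Longrightarrow\quad g_m(t)\ge\rho^*+\kappa .$$

*Proof.* See Appendix A. ∎

The cause is the sharing of samples. A good learner plays an action only at the phases where it works. A model with the wrong period treats those samples as typical, and expects the same performance at other phases.

**Theorem 2.** *Let the PMDP be regular with $N^*=N$. If all candidates are valid, then $\Delta(T)=O(\sqrt{T\log T})$ almost surely under every selection rule. If some candidate is wrong, there is a constant $c>0$ such that the following hold almost surely.*

*(i) For U-PUCRL2,*
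$$\liminf_{J\to\infty}\ \frac1J\sum_{j=1}^J\frac{\Delta(4^j)}{4^j}\ \ge\ c .$$
*Consequently $\limsup_T\mathbb E\Delta(T)/T\ge c$.*

*(ii) For either memoryless rule, $\liminf_T\Delta(T)/T\ge c$.*

*(iii) For every gain-seeking rule, $\limsup_T\Delta(T)/T\ge c$.*

*Proof.* See Appendix B. ∎

### C. Comparison with known upper bounds

Each candidate defines a state representation, and the true one is Markov. Hence $\tilde O(\sqrt T)$ regret is attainable on the same instances [5], [6], and the linear loss is due to the selection rule. Part (ii) shows that, when samples are shared, optimism over models cannot replace a test of those models.

## IV. Worst-Case Loss

The constant in Theorem 2 depends on the instance. The following deterministic PMDP shows that the loss can be total. It has period 2, two actions and a parameter $0<\varepsilon\le1/10$.

| State | Next state, $t$ even | Next state, $t$ odd | Reward |
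|---|---|---|---|
| 1 | $a_1\to2,\ a_2\to3$ | $a_1\to2,\ a_2\to3$ | $1$ |
| 2 | 4 | 3 | $1$ |
| 3 | 5 | 4 | $1-6\varepsilon$ |
| 4 | 1 | 1 | $1$ |
| 5 | 6 | 5 | $0$ |
| 6 | $a_1\to1,\ a_2\to5$ | $a_1\to5,\ a_2\to6$ | $0$ |

**Theorem 3.** *This PMDP has $D_{aug}\le11$ and $\rho^*=1-\varepsilon$. Let $\mathcal N=\{1,2\}$. Almost surely, $\frac1T\sum_{t\le T}R_t$ tends to $0$ under either memoryless rule. It has lower limit $0$ under U-PUCRL2 and every other gain-seeking rule.*

*Proof.* See Appendix C. ∎

Here a move $2\to3$ is always followed by the move $3\to5$. The period-1 model regards these as two independent rare events, and so it underestimates the risk.

Without dynamics, optimistic selection keeps a fixed share of the reward.

**Theorem 4.** *Let $S=1$ and $\mathcal N=\{1,N\}$. Select by optimistic gain, with episodes of exactly $N$ steps. Then almost surely*
$$\sum_{t\le T}R_t\ \ge\ \frac{\rho^*}{2-\rho^*}\,T-O(\sqrt{T\log T}).$$
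*Conversely, for all $\rho\in(0,1)$ and $\varepsilon>0$, some such instance has $|\rho^*-\rho|\le\varepsilon$ and $\limsup_T\frac1T\sum_{t\le T}R_t\le\frac{\rho}{2-\rho}+\varepsilon$.*

*Proof.* See Appendix D. ∎

In this setting the worst-case fraction of $\rho^*$ earned is therefore exactly $1/2$. The worst-case regret per step is $\max_\rho\rho(1-\rho)/(2-\rho)=3-2\sqrt2$.

## V. Numerical Example

Consider the benchmark of [1, Section V-B] with $N=5$ and $\mathcal N=\{2,\dots,7\}$. It has two states. Action $a_1$ keeps the state, and $a_2$ changes it with probability $\beta_n=\frac12+(n-2)u$, where $u=\pi/25$ and $n=0,\dots,4$. The rewards appear in the table below.

Let $\pi^*$ play $a_2$ in $s_1$ at phases $2,3,4$ and in $s_2$ at phases $3,4$, and play $a_1$ otherwise. Its bias differences $d_n=h(s_1,n)-h(s_2,n)$ solve
$$d_0=d_1+2u+0.1,\qquad d_1=d_2+u-0.06,\qquad d_2=\tfrac12d_3-0.22,$$
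$$d_3=-2ud_4+u-0.22,\qquad d_4=-4ud_0+2u-0.06 .$$
The advantage of $a_2$ over $a_1$ is $r_n(s,a_2)-r_n(s,a_1)\mp\beta_nd_{n+1}$, with the minus sign in $s_1$.

| $n$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\beta_n=r_n(s_1,a_2)=1-r_n(s_1,a_1)$ | .2487 | .3743 | .5000 | .6257 | .7513 |
| $r_n(s_2,a_1)=0.8-r_n(s_2,a_2)$ | .40 | .56 | .72 | .08 | .24 |
| $d_n$ | .1343 | −.2171 | −.2827 | −.1255 | .1238 |
| Advantage in $s_1$ | −.449 | −.145 | .063 | .174 | .402 |
| Advantage in $s_2$ | −.054 | −.426 | −.703 | .717 | .421 |

All signs agree strictly with $\pi^*$, whose chain is irreducible. Hence the optimal occupancy measure is unique and $N^*=5$. Summing the Bellman equations at $s_1$ gives
$$\rho^*=\tfrac15\Big(2-\beta_0-\beta_1+\sum_{n=2}^4\beta_n(1-d_{n+1})\Big)=0.6276\ldots$$

The pair $(s_1,a_1)$ is played at phases 0 and 1 with equal frequency. In $M^\mu_1$ it is therefore a self-loop of reward $\frac12+\frac32u=0.6884\ldots>\rho^*$. The benchmark is regular, and Theorem 2 applies to it.

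The simulations of [1] stop at $T=10^5$. Our result is asymptotic and does not dispute those curves, but it shows that the agreement between U-PUCRL2 and PUCRL2 seen there cannot persist.

## VI. Conclusion

The regret guarantees of [1] do not extend to its algorithms for an unknown period. Acting well produces data on which a wrong period looks better than the true one. When the optimal policy needs the full period, this happens on almost every instance, and optimistic ranking does not prevent it.

Our lower bounds concern algorithms that share samples among candidates. We have not settled selection by gain without sharing, or the case in which a wrong candidate is a multiple of a shorter decision period. It also remains open whether U-PUCRL2 has linear regret at every large horizon, rather than on the positive proportion of scales proved here.

## Appendix A: Proof of Theorem 1

### A. Limits of histories

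Fix a common multiple $Q$ of $N$ and $m$. For a history up to time $t$ and a $Q$-cell $c$, consider the deviations $n_t(c,s')-n_t(c)p(s'|c)$ and the deviation of the total reward at $c$ from $n_t(c)r(c)$. The *noise* of the history is the largest absolute deviation divided by $t$. By the strong law for bounded martingale differences, it tends to zero almost surely under every learner.

Take any sequence of finite histories such that
$$t\to\infty,\qquad\text{noise}\to0,\qquad\limsup\Delta(t)/t\le0. \tag{1}$$
They need not come from one sample path. Along a subsequence, the frequencies of the $Q$-cells converge to an occupancy measure $\lambda$ of $M_Q$ with gain at least $\rho^*$. Every occupancy measure of $M_Q$ projects to one of $M_N$, so this gain equals $\rho^*$. On the support of $\bar\lambda$, the empirical model of $m$ converges to $M^\lambda_m$.

### B. Transferring a policy to the empirical model

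The empirical model may have unbounded diameter, so we cannot appeal to continuity of the gain. We use the following lemma instead.

**Lemma 2.** *Let $\nu$ be an occupancy measure of $M^\lambda_m$ with the same support as $\bar\lambda$. The empirical models have occupancy measures $\hat\nu_t$ all of whose limit points are stationary for the policy of $\nu$ in $M^\lambda_m$.*

*Proof.* Write $z=(s,j)$. Let $\theta=\nu/\bar\lambda$ on the support of $\bar\lambda$, and $\theta=1$ elsewhere. In the empirical model, play $a$ at $z$ with probability proportional to $\theta(z,a)\sum_{s'}n_t^+(z,a,s')$. The resulting chain is the random walk with edge weights
$$w_\theta\big(z,(s',j+1)\big)=\sum_a\theta(z,a)\,n^+_t(z,a,s')$$
on a fixed strongly connected digraph. Let $\hat\nu_t$ be its occupancy measure.

The weights $w_1$, obtained with $\theta\equiv1$, are at least 1. They count the edges of a single trajectory up to bounded corrections, so in-weight and out-weight differ by at most $SA+1$ at each vertex. Routing these imbalances along paths gives a circulation $w'$ with $w_1\le w'\le w_1+K$, where $K=K(S,A,m)$. Thus $w'/w_\theta$ is bounded above and below by positive constants.

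The Markov chain tree theorem [12] says that the stationary mass of $z$ is proportional to its out-weight times the sum, over spanning trees directed to $z$, of the product of the edge weights. The stationary laws of $w_\theta$ and $w'$ are therefore within a constant factor of each other (compare [13]). The stationary law of a circulation is proportional to its out-weights. Hence
$$\sum_a\hat\nu_t(z,a)=O\Big(\frac{1+\sum_an_t(z,a)}{t}\Big).$$
Every limit point is thus carried by states of positive $\bar\lambda$-mass. At those states, the action probabilities converge to those of $\nu$, and the transitions of the actions used converge to $\bar p$. ∎

### C. Completing the proof

For (i), take $\nu=\bar\lambda$. Its chain has a stationary law of full support, so it splits into closed irreducible classes. The preimages of these classes are closed for the chain of $\lambda$, and they decompose $\lambda$ into occupancy measures of $M_Q$. Each of these has gain at most $\rho^*$, and their average gain is $\rho^*$. So every class has gain exactly $\rho^*$, and Lemma 2 gives $\liminf g_m\ge\rho^*$. The argument applies inside every subsequence, which proves (i).

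For (ii), $\lambda$ projects to $\mu$, so it follows $\pi^*$ on $\mathcal S_0\times\mathbb Z_Q$. Self-loops make this chain irreducible. Hence $\lambda$ is the normalized periodic extension of $\mu$.

Let $d=\gcd(m,N)$, so that $N^*\nmid d$. By the Chinese remainder theorem, $M^\lambda_m$ is the periodic extension of $M^\mu_d$. Regularity gives it an occupancy measure $\nu_0$ of gain $\rho^*+4\kappa$ for some $\kappa>0$. Put $\nu=(\nu_0+\bar\lambda)/2$. Its chain has the same edges as that of $\bar\lambda$, so it is irreducible. Lemma 2 gives $\liminf g_m\ge\rho^*+2\kappa$ along every sequence satisfying (1).

Call a cell *optimal* if it is played by $\pi^*$ on $\mathcal S_0$. There is $\eta\in(0,1]$ such that every history with $t\ge1/\eta$, noise at most $\eta$ and $\Delta(t)\le\eta t$ satisfies
$$g_m(t)\ge\rho^*+\kappa,\qquad n_t(c)\ge\eta t\ \text{ for each optimal $Q$-cell }c. \tag{2}$$
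Otherwise, counterexamples for $\eta=1,\frac12,\frac13,\dots$ would form a sequence satisfying (1), contradicting the limits just found. Since the noise vanishes almost surely, (ii) follows. ∎

## Appendix B: Proof of Theorem 2

All statements hold almost surely. Constants inside $O(\cdot)$ may depend on the sample path, whereas $\eta,\kappa,\gamma,C$ do not. Sections A and B need only that $M_m$ is communicating for each valid $m$.

### A. Splitting into episodes

Each episode doubles a cell, so $O(\log T)$ episodes start by time $T$. The stopping rule also gives $t_{k+1}\le2t_k+O(1)$.

Call a set $\mathcal B$ of steps *admissible* if it meets each episode in an interval and membership of $t$ is determined before step $t$ is played. Put $b=|\mathcal B\cap[1,T]|$, and let $E$ denote any term of order $O(\sqrt{b\log T}+\log T)$. Sums over $\mathcal B$ are taken up to $T$.

Let $f_k$ be functions of the augmented state $z_t$, fixed at the start of episode $k$ and of uniformly bounded span. Telescoping within episodes and applying Azuma's inequality along $\mathcal B$ gives
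$$\sum_{\mathcal B}R_t=\sum_{\mathcal B}\big(r(z_t,a_t)+p(\cdot|z_t,a_t)f_k-f_k(z_t)\big)+E. \tag{3}$$
Taking $f_k$ to be an optimal bias function of $M_N$ yields
$$\sum_{\mathcal B}R_t\le\rho^*b+E. \tag{4}$$

### B. Episodes with a valid candidate

For valid $m$, the confidence set contains $M_m$ at all large times. To see this, note that replacing $n_t$ by $n_t^+$ moves the estimate by at most $2S/n$ in $\ell_1$. This is at most half the radius whenever the radius is below 2. For $n$ samples, the empirical distribution deviates by $x$ with probability at most $2^Se^{-nx^2/2}$ [14]. With Hoeffding's inequality for the rewards, the failure probability is $O(t^{-7/2})$ for each $n\le t$, and the Borel–Cantelli lemma applies.

When the set contains $M_m$, extended value iteration returns a vector $f_k$ of span at most the diameter of $M_m$, and a model $(\tilde r,\tilde p)$ in the set, such that
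$$\tilde r+\tilde pf_k-f_k\ge\tilde g_m(t_k)-t_k^{-1/2}$$
at the chosen actions ([2, Sec. 4.3.1], [1, Appendix A]).

The $i$-th play of a cell occurs in an episode with $\max\{1,n_{t_k}(c)\}\ge i/2$. So the confidence widths sum to $O(\sqrt{b\log T})$ over $\mathcal B$. For admissible $\mathcal B$ contained in valid episodes, (3) gives
$$\sum_{\mathcal B}R_t\ \ge\ \sum_{\mathcal B}\tilde g_{m_k}(t_k)-E\ \ge\ \rho^*b-E. \tag{5}$$

Call a valid candidate *sound* if $\limsup_t g_m(t)\le\rho^*$.

**Lemma 3.** *For each $\xi>0$, the valid episodes with $\tilde g_{m_k}(t_k)\ge\rho^*+\xi$ cover $O(\log T)$ of the first $T$ steps. So do the episodes of any valid candidate that is not sound.*

*Proof.* For the first claim, (4) and (5) give $\xi b\le E$, so $b=O(\log T)$.

The empirical model of a valid $m$ converges to a model $M_\infty$. This limit equals $M_m$ on cells played infinitely often, and equals the final estimate on the others. Hence it lies in the confidence set at all large times. By compactness it has an occupancy measure of gain $\limsup g_m$. Thus $\tilde g_m\ge\limsup g_m$ eventually, and the first claim applies. ∎

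### C. Settled steps

Now let the PMDP be regular with $N^*=N$, and let $Q$ be the least common multiple of the candidates. Call step $t$ *settled* if $s_t\in\mathcal S_0$ and the current policy agrees with $\pi^*$ on $\mathcal S_0$ at every phase. Settled steps form a final segment of their episode. No step of a wrong candidate is settled. Let $U(T)$ count the unsettled steps up to $T$.

There are finitely many deterministic policies of the candidate periods. By uniqueness of $\mu$, each of their recurrent classes in $M_Q$, other than the settled one, has gain at most $\rho^*-\gamma$ for some $\gamma>0$. Replace the reward on the settled class by $\rho^*-\gamma$. The Poisson equation then gives each policy a function $f$ with $r+pf-f\le\rho^*-\gamma$ at its unsettled states.

Apply (3) to the unsettled steps with these functions. On the settled steps, (4) holds with equality, since the Bellman equation is tight on the support of $\mu$. Therefore
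$$\gamma U(T)-O(\sqrt{T\log T})\ \le\ \Delta(T)\ \le\ U(T)+O(\sqrt{T\log T}). \tag{6}$$
For the unsettled steps of valid episodes, comparison with (5) gives $\gamma b\le E$. Hence
$$\text{valid episodes contain }O(\log T)\text{ unsettled steps up to time }T. \tag{7}$$
If all candidates are valid, (6) and (7) prove the first assertion of the theorem.

### D. Good and bad scales

Suppose some candidate is wrong, and choose $\eta,\kappa$ so that (2) holds for all wrong candidates. *Scale* $j$ is the interval $[4^j,4^{j+1})$. Call it *good* if $U(4^{j+1})\le\eta4^j/2$, and *bad* otherwise. By (6), the conclusions (2) hold on all of $[4^j,4^{j+1}]$ when $j$ is large and good.

An episode begun before $4^j$ ends by $3\cdot4^j$ for large $j$. So at least $4^j$ steps of scale $j$ belong to episodes that start in it. If the scale is good, at least $4^j/2$ of these steps belong to valid candidates. By Lemma 3,
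$$\text{an episode of a sound candidate starts in every large good scale.} \tag{8}$$

*Proof of (ii).* If a memoryless rule selects a valid candidate in a large good scale, then $\tilde g_{m_k}(t_k)\ge\rho^*+\kappa$ by (2). Lemma 3 limits such episodes to $O(j)$ steps of scale $j$, which is less than $4^j/2$. So all large scales are bad. Then $U(T)\ge\eta T/32$ for large $T$, and (6) applies.

*Proof of (iii).* Suppose all large scales were good. By (2), a gain-seeking rule would select each sound candidate only finitely often, contradicting (8). So infinitely many scales are bad, and (6) applies.

### E. Completing the proof

It remains to prove (i). Let $B_J$ be the number of bad scales among the first $J$. If there is no sound candidate, (8) gives $B_J=J-O(1)$. Otherwise define
$$Z_k=\max_{m\text{ sound}}\Sigma_{k,m}-\max_{m\text{ wrong}}\Sigma_{k,m}.$$
This sequence has three properties.

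- Always $|Z_k-Z_{k-1}|\le1$.
- If $m_k$ is wrong then $Z_k\le0$, and if $m_k$ is sound then $Z_k\ge0$.
- If $t_k$ lies in a large good scale, then $Z_k\le Z_{k-1}-\kappa/2$.

After finitely many episodes, $\max\{Z_k,0\}$ can therefore rise only at a valid episode that starts in a bad scale, and then by at most 1. By (8), it falls by at least $\kappa/2$ in each large good scale. Let $V_J$ count the valid episodes that start in bad scales among the first $J$. Then
$$\tfrac\kappa2(J-B_J)\le V_J+O(1). \tag{9}$$

We bound $V_J$ according to the cell that each episode doubles.

*Cells that are not optimal.* Every play of such a cell is unsettled. By (7), a valid episode starting before $4^J$ can double it only while its count is $O(J)$. This accounts for $O(\log J)$ episodes.

*Optimal cells.* Consider a maximal run of $\ell$ bad scales that begins at time $4^i$, after a large good scale. By (2), each optimal cell then has count at least $\eta4^i$. Its count is at most $4^{i+\ell}$ at the start of any episode in the run. So these episodes double it at most $1+2\ell+\log_2(1/\eta)$ times. Each of the finitely many runs not preceded by a large good scale contributes $2\ell+O(1)$ doublings per cell.

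Thus $V_J\le CB_J+O(\log J)$, and (9) gives
$$\liminf_J\frac{B_J}{J}\ge\frac{\kappa}{\kappa+2C}.$$
By (6), $\Delta(4^{j+1})/4^{j+1}$ is at least $\gamma\eta/8-o(1)$ for bad $j$, and at least $-o(1)$ for all $j$. This proves the almost-sure bound. Since $|\Delta(T)|\le T$, Fatou's lemma gives the bound in expectation. ∎

## Appendix C: Proof of Theorem 3

### A. Structure of the example

The twelve augmented states form a strongly connected deterministic graph, so $D_{aug}\le11$. A trajectory remains in $\{1,2,3,4\}$ only by repeating the cycle $1,2,4,1,3,4$, whose gain is $1-\varepsilon$. This requires alternating the action at state 1. Any deviation leads within two steps to the move $3\to5$, which we call a *fall*.

Let $G_t$ count the steps spent in $\{1,2,3,4\}$ before time $t$, and let $F_t$ count the falls. The total reward before $t$ is at most $G_t$.

To return from state 5, one must play both $a_2$ and $a_1$ at state 6. A period-1 episode therefore contains at most one fall and adds $O(1)$ to $G$. All such episodes together add $O(\log T)$ to $F_T$ and to $G_T$.

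A stay of $\ell$ steps in $\{1,2,3,4\}$ visits state 3 at least $(\ell-6)/6$ times, so it earns at most $(1-\varepsilon)\ell+6\varepsilon$. An interval with $f$ falls has at most $f+1$ such stays and at least $f-1$ steps of zero reward. Its reward is therefore below $1-\varepsilon$ times its length by at least $(1-7\varepsilon)f-2$. It follows that $\rho^*=1-\varepsilon$. Applying this bound to the period-2 episodes and using (5) gives $F_T=o(T)$.

### B. The estimate of the wrong period

**Lemma 4.** *Along any sequence of times on which $G_t/t$ is bounded away from zero, $g_1(t)\to1$.*

*Proof.* Since $F_t=o(t)$, the cell $(1,a_1)$ and the states $2,3,4$ each have $\Omega(t)$ visits. In the period-1 empirical model, play $a_1$ at states 1 and 6. At states $2,3,4$ play the more frequent action, and at state 5 play the action that has led to 6 more often. Let $\psi$ be the stationary law of this policy.

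The flow into state 3 from $\{1,2,3,4\}$ is $O((F_t+1)/t)=o(1)$. The flow into $\{5,6\}$ from outside is at most
$$O(1/t)+\psi(3)\,O\big((F_t+1)/t\big). \tag{10}$$

If $F_t$ is bounded, the trajectory eventually avoids $\{5,6\}$. The rows of these two states are then constant with positive entries. So (10) gives $\psi(5)+\psi(6)=o(1)$, and in turn $\psi(3)=o(1)$.

If $F_t\to\infty$, the chosen cells at states 5 and 6 have counts tending to infinity. Their estimated probabilities of moving to state 3 vanish, so $\psi(3)=o(1)$ and (10) is $o(F_t/t)$. The flow out of $\{5,6\}$ is at least $\psi(6)(F_t-1)/(t+6)$, which forces $\psi(6)=o(1)$. Up to one visit, at least half the visits to state 5 lead to state 6. The chosen action thus has $\hat p(6|5)\ge\frac14-o(1)$, and $\psi(5)=o(1)$.

In both cases $\psi$ concentrates on states of reward 1. ∎

### C. Completing the proof

Let the rule be gain-seeking, and suppose $\liminf G_t/t>0$. Then period 2 is used for $\Omega(T)$ steps, so it is sound by Lemma 3. By Lemma 4, $g_1\to1>\rho^*$, and period 2 is selected only finitely often. This is a contradiction.

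Let the rule be memoryless, and suppose $G_T\ge\alpha T$ for some $\alpha>0$ and infinitely many $T$. The stopping rule gives $G_{t_{k+1}}\le2G_{t_k}+O(1)$. So the episodes with $t_k\le T$ and $G_{t_k}\ge\alpha T/4$ contribute at least $\alpha T/2-O(1)$ to $G_T$.

At the start of these episodes, $g_1=1-o(1)$ by Lemma 4. Those that select period 2 therefore have $\tilde g_2\ge\rho^*+\varepsilon/2$, and they cover $O(\log T)$ steps by Lemma 3. Those that select period 1 contribute $O(\log T)$. This is again a contradiction. ∎

## Appendix D: Proof of Theorem 4

With one state and episodes of exactly $N$ steps, the telescoping terms in (3) vanish over complete episodes. Hence (4), (5) and the first claim of Lemma 3 hold for unions of period-$N$ episodes. In particular, these episodes have total regret $O(\sqrt{T\log T})$.

### A. The guarantee

The argument resembles the threshold proof of the prophet inequality [15]. Fix an action $a$, and consider the last period-1 episode up to time $T$ that plays it. Unless this is among the first $O(1)$ episodes, the upper confidence bound of $a$ at its start is at least $\tilde g_N\ge\rho^*$. The earlier plays of $a$ therefore satisfy
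$$\sum(R_t-\rho^*)\ge-O(\sqrt{T\log T}).$$
For $R\in[0,1]$ we have $R-\rho^*\le(1-\rho^*)R$. So the regret of the period-1 plays of $a$ is at most $1-\rho^*$ times the reward of its period-$N$ plays, plus $O(\sqrt{T\log T})$. Summing over $a$ gives
$$\rho^*T-\sum_{t\le T}R_t\le(1-\rho^*)\sum_{t\le T}R_t+O(\sqrt{T\log T}),$$
which is the stated bound.

### B. The matching example

Let $N$ be large and $q=\lfloor\rho N\rfloor$. Action $i\in\{1,\dots,q\}$ pays 1 at phase $i$ and 0 at other phases. Action 0 always pays $1/N$. Then $\rho^*=\rho+O(1/N)$, and every period-1 episode earns $1/N$ per step. Each suboptimal play costs at least $1/N$, so the period-$N$ episodes contain $o(T)$ such plays.

Fix $\xi>0$. Consider the last period-$N$ episode up to time $T$ with $\tilde g_N<\rho^*+\xi$. Let $x$ be the number of period-$N$ episodes before it, with $x=0$ if there is no such episode. By Lemma 3, the remaining period-$N$ episodes cover $o(T)$ steps. The total reward is therefore at most $\rho^*Nx+T/N+o(T)$.

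When that episode starts, each action $i\ge1$ has earned at least $x-o(T)$, and its sample mean is at most $\tilde g_1\le\tilde g_N<\rho^*+\xi$. It has thus been played at least $x/(\rho^*+\xi)-o(T)$ times. At most $x+o(T)$ of these plays were in period-$N$ episodes. Hence
$$T\ge Nx+qx\Big(\frac1{\rho^*+\xi}-1\Big)-o(T).$$
Letting $T\to\infty$ and then $\xi\to0$, we obtain
$$\limsup_T\frac1T\sum_{t\le T}R_t\le\frac{\rho^*}{1+\frac qN\big(\frac1{\rho^*}-1\big)}+\frac1N .$$
The right side tends to $\rho/(2-\rho)$ as $N\to\infty$. ∎
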